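# A Short Consensus Proof for Distributed Adaptive Fault-Tolerant Control with a Bounded Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Khalili, Zhang, Polycarpou, Parisini and Cao (2015) on adaptive fault accommodation in multi-agent systems. The setting is a fixed undirected network connected to the leader, with bounded modeling uncertainty, bounded leader velocity and a global bound on the fault approximation error. One of the adaptive gains is an integral of the absolute local disagreement. Its boundedness therefore already forces consensus, with no eigenvalue analysis and no appeal to Barbalat's lemma. The same argument shows that, under the controller used before fault isolation, the tracking error is integrable and all estimates converge. The remaining operating modes follow in a few lines. Convergence in the adaptive modes is proved for a bounded leader. The original statements leave this condition implicit, and an example shows that they are false without it.

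## 1. Introduction

In leader-following consensus, a group of agents must track a reference that only some of them can observe (see, for instance, Ren and Beard (2008)). A fault in one agent disturbs its neighbors, so fault-tolerant control (FTC) has to be analyzed at the level of the network. Building on the centralized design of Zhang et al. (2004), Khalili et al. (2015) gave each agent a baseline controller and adaptive controllers for the periods before and after fault isolation. Their main result, Theorem 2, covers the period before isolation, when the type of fault is unknown. A journal version (Khalili et al. (2018)) admits asymmetric weights; that extension is not considered here.

The original proof combines two Laplacians into a matrix $\Psi\mathcal L+\mathcal L^T\Psi$ and studies its spectrum through a block determinant. It then extracts a square-integrable error from a Lyapunov inequality and applies Barbalat's lemma. The shortest alternative known to us uses the positive definite grounded Laplacian (Hong et al. (2006)) in the usual gradient adaptation argument (see, for instance, Imran et al. (2019), Section II). It finishes with Barbalat's lemma or a nonsmooth LaSalle–Yoshizawa theorem (Fischer et al. (2013)). Both routes need a negative term in the Lyapunov derivative, and a convergence theorem to exploit it.

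This paper proves the main theorem with neither. We keep the Lyapunov function of Khalili et al. (2015), written as a sum over edges, and use only that it does not increase. The adaptive bounding gain is then bounded, which says that the disagreement is integrable. The edge energy and its derivative are both linear in the disagreement, so the energy has a limit, and the limit is zero. Reading integrability off a bounded monotone gain is a classical device of high-gain adaptive stabilization (see, for instance, Byrnes and Willems (1984); Ilchmann and Logemann (1992)). Our contribution is to observe that it supplies the whole convergence argument for this scheme. No result from the literature is used in the proofs.

## 2. Graph Theory Notation

The followers are the nodes $1,\dots,M$, and the leader is node $M+1$. Each link is counted once, as an unordered pair $\{i,j\}$ with weight $k_{ij}>0$. The set $N_i$ consists of the neighbors of follower $i$, possibly including the leader.

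Let $x_i\in\mathbb R^n$ be the state of follower $i$, and let $x_{M+1}=x^r$ be the leader's state. Define the tracking errors, the local disagreements and the edge energy by

$$
e_i=x_i-x^r,\qquad s_i=\sum_{j\in N_i}k_{ij}(e_i-e_j),\qquad E=\frac12\sum_{\{i,j\}}k_{ij}|e_i-e_j|^2 .
$$

The vectors $e$ and $s$ stack the followers' entries. Since $e_i-e_j=x_i-x_j$, follower $i$ can measure $s_i$.

For any vectors $v_1,\dots,v_{M+1}$ with $v_{M+1}=0$, collecting the coefficient of each $v_i$ gives

$$
\sum_{\{i,j\}}k_{ij}(e_i-e_j)^T(v_i-v_j)=\sum_{i=1}^M s_i^Tv_i .
$$

The choices $v=e$ and $v=\dot e$ yield

$$
2E=s^Te,\qquad \dot E=s^T\dot e. \tag{1}
$$

Suppose that every follower is joined to the leader by a path, and let $k$ be the smallest weight. Such a path needs at most $M$ edges, and $|e_i-e_j|\le\sqrt{2E/k}$ on each. Hence $|e|^2\le 2cE$ with $c=M^3/k$. Together with $2E\le|s||e|$, this gives

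$$
|e|^2\le 2cE\le c^2|s|^2 . \tag{2}
$$

## 3. Problem Formulation

Component $p=1,\dots,n$ of follower $i$ obeys

$$
\dot x_{ip}=\phi_{ip}(x_i)+u_{ip}+\eta_{ip}(x_i,t)+F_{ip},\qquad F_{ip}=\theta_{ip}u_{ip}+f_{ip}(x_i). \tag{3}
$$

Here $\phi_{ip}$ is known, $\eta_{ip}$ is the modeling uncertainty, and $f_{ip}$ is a process fault. The unknown constant $\theta_{ip}$ describes an actuator fault and lies in a known interval $[\bar\theta_{ip},0]$ with $\bar\theta_{ip}>-1$. The functions $\phi_{ip}$ and $f_{ip}$ are continuous, and a fault-free follower has $F_{ip}=0$.

**Assumption 1.** We have $|\eta_{ip}|\le\bar\eta_{ip}(x_i,t)$ and $|\dot x^r_p|\le\kappa_p$, where the functions $\bar\eta_{ip}$ are known and uniformly bounded and the constants $\kappa_p$ are known.

**Assumption 2.** The graph is fixed, $k_{ij}=k_{ji}$ between followers, and every follower is joined to the leader by a path.

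The diagnosis module affects the closed loop only by selecting controllers. We therefore work on an interval $[t_0,T)$, with $T\le\infty$, on which the faults and the selected controllers do not change. The values at $t_0$ are arbitrary.

A *solution* is a locally absolutely continuous trajectory that satisfies the equations almost everywhere. The term $\operatorname{sgn}(s_{ip})$ may be any measurable $\sigma_{ip}(t)\in[-1,1]$ with $s_{ip}\sigma_{ip}=|s_{ip}|$, so sliding motions are included. The theorems apply to every solution. As in the original paper, local existence is taken for granted. Relations involving derivatives hold almost everywhere.

An estimate $\hat\theta$ of $\theta$ is kept in $[\bar\theta,0]$ by the usual projection $\mathcal P$. This cancels an update $y$ that points outward at an endpoint, and leaves all other updates unchanged. A cancelled update has $(\theta-\hat\theta)y\le0$, so

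$$
|\mathcal P\{y\}|\le|y|,\qquad (\theta-\hat\theta)\,\mathcal P\{y\}\ge(\theta-\hat\theta)\,y. \tag{4}
$$

## 4. Baseline Controller

The baseline input is

$$
u^0_{ip}=-\phi_{ip}-s_{ip}-(\bar\eta_{ip}+\kappa_p)\sigma_{ip}. \tag{5}
$$

By Assumption 1, the switching term dominates $\eta_{ip}-\dot x^r_p$. Therefore

$$
s_{ip}\big(\phi_{ip}+u^0_{ip}+\eta_{ip}-\dot x^r_p\big)\le-s_{ip}^2 . \tag{6}
$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that all followers are fault-free and apply (5) on $[t_0,\infty)$. Then $x_i-x^r\to0$ exponentially, whether or not $x^r$ is bounded.*

**Proof.** By (1), (6) and (2), $\dot E\le-|s|^2\le-2E/c$, and $|e|^2\le2cE$. $\square$

## 5. Fault-Tolerant Controller Module

### 5.1 Accommodation before Fault Isolation

While the fault is unidentified, $f_{ip}$ is approximated using a known vector $\varphi_{ip}$ of continuous basis functions.

**Assumption 3.** There are unknown constants $\vartheta_{ip}$ (a vector) and $\alpha_{ip}$, and a known positive continuous function $\bar\delta_{ip}$, such that

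$$
|f_{ip}(x)-\vartheta_{ip}^T\varphi_{ip}(x)|\le\alpha_{ip}\bar\delta_{ip}(x)\qquad\text{for all }x\in\mathbb R^n .
$$

The controller of Khalili et al. (2015) is

$$
(1+\hat\theta_{ip})u_{ip}=u^0_{ip}-\hat\vartheta_{ip}^T\varphi_{ip}-\hat\alpha_{ip}\bar\delta_{ip}\sigma_{ip}, \tag{7}
$$

$$
\dot{\hat\vartheta}_{ip}=\Gamma_{ip}s_{ip}\varphi_{ip},\qquad
\dot{\hat\alpha}_{ip}=\Upsilon_{ip}|s_{ip}|\bar\delta_{ip},\qquad
\dot{\hat\theta}_{ip}=\mathcal P\{\bar\Gamma_{ip}s_{ip}u_{ip}\}, \tag{8}
$$

where $\Gamma_{ip}$ is symmetric positive definite and $\Upsilon_{ip},\bar\Gamma_{ip}>0$. The following is their main theorem, with the condition on the leader made explicit and with two additional conclusions in part 2.

**Theorem 2.** *Under Assumptions 1–3, suppose that all followers apply (7)–(8) on $[t_0,T)$.*

1. *The tracking errors and all estimates are bounded, with bounds independent of $T$. If $x^r$ is bounded on $[t_0,T)$, which is automatic for finite $T$, then so are $x_i$, $u_i$ and $\dot x_i$.*
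2. *If $T=\infty$ and $x^r$ is bounded, then $x_i-x^r\to0$ for every $i$. Moreover, $e$ is integrable and every estimate has a finite limit.*

**Proof.** *Boundedness.* Fix $(i,p)$ and omit these indices for the moment. Form the column vectors $a=(\vartheta,\alpha,\theta)$, $\hat a=(\hat\vartheta,\hat\alpha,\hat\theta)$ and $w=(\varphi,\bar\delta\sigma,u)$, and set

$$
G=\operatorname{diag}(\Gamma,\Upsilon,\bar\Gamma),\qquad W=\tfrac12(a-\hat a)^TG^{-1}(a-\hat a).
$$

The control law (7), Assumption 3, and the updates (8) with (4) give, respectively,

$$
u=u^0-\hat a^Tw,\qquad sF\le s\,a^Tw,\qquad \dot W\le-s\,(a-\hat a)^Tw. \tag{9}
$$

Substituting in (3) and using (6), we find

$$
s\dot e\le-s^2+s\,(a-\hat a)^Tw\le-s^2-\dot W .
$$

Now restore the indices and sum. By (1), the function $V=E+\sum_{i,p}W_{ip}$ satisfies

$$
\dot V\le-|s|^2\le0. \tag{10}
$$

Thus $V\le V(t_0)$, which bounds the estimates and, by (2), the errors. If $x^r$ is bounded, then so is each $x_i$. Since $1+\hat\theta_{ip}\ge1+\bar\theta_{ip}>0$, equation (7) bounds $u_i$, and (3) then bounds $\dot x_i$ and $\dot e$.

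*Convergence.* The states stay in a compact set, on which $\Upsilon_{ip}\bar\delta_{ip}\ge d$ for some $d>0$. The middle equation of (8) gives

$$
d\int_{t_0}^t|s_{ip}|\,d\tau\le\hat\alpha_{ip}(t)-\hat\alpha_{ip}(t_0).
$$

The right side is bounded, so $s$ is integrable. Since $e$ and $\dot e$ are bounded, (1) shows that $E$ and $\dot E$ are integrable. Integrability of $\dot E$ means that $E$ has a limit, and integrability of $E$ makes that limit zero. By (2), $e\to0$.

Finally, $|e|$ and the right sides of (8) are at most constant multiples of $|s|$. Hence $e$ is integrable and the estimates converge. $\square$

**Remark 1.** The original boundedness claim also includes the time between the occurrence of a fault and its detection. If detection takes place, that interval is compact and the trajectory is continuous on it, so the claim follows from part 1. Part 1 also excludes finite escape after reconfiguration. The limits in part 2 need not be the true parameters.

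**Remark 2.** Of (10), the proof uses only $\dot V\le0$. Theorem 2 therefore remains true if the linear feedback $-s_{ip}$ is deleted from (5).

### 5.2 Accommodation after Fault Isolation

After isolation, a follower uses one of two reduced controllers. Again we omit the indices $(i,p)$. For a process fault $F=\vartheta^Tg(x_i)$, with $g$ known and continuous, the controller is

$$
u=u^0-\hat\vartheta^Tg,\qquad \dot{\hat\vartheta}=\Gamma sg. \tag{11}
$$

For an actuator fault $F=\theta u$, it is

$$
(1+\hat\theta)u=u^0,\qquad \dot{\hat\theta}=\mathcal P\{\bar\Gamma su\}. \tag{12}
$$

The next result covers Theorems 3 and 4 of Khalili et al. (2015). It also allows different followers to be in different modes, as when only the faulty ones reconfigure.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that on $[t_0,\infty)$ each follower does one of the following:*

- *it is fault-free and applies (5);*
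- *it satisfies Assumption 3 and applies (7)–(8);*
- *it applies whichever of (11) and (12) matches its fault.*

*Then $e$ and all estimates are bounded. If $x^r$ is bounded, then $x_i$, $u_i$ and $\dot e$ are bounded. Whenever $\dot e$ is bounded, and in particular for bounded $x^r$, we have $x_i-x^r\to0$ for every $i$.*

**Proof.** The relations (9) hold in every mode. Take $(a,w,G)=(\vartheta,g,\Gamma)$ for (11), $(a,w,G)=(\theta,u,\bar\Gamma)$ for (12), and empty vectors for (5). So (10) and the boundedness argument are unchanged. Integrating (10) shows that $|s|^2$ is integrable. By (1),

$$
E^2=\tfrac14(s^Te)^2,\qquad \frac{d}{dt}E^2=(s^Te)(s^T\dot e).
$$

When $\dot e$ is bounded, both are at most a constant times $|s|^2$ in absolute value, so both are integrable. As before, $E^2\to0$, and hence $e\to0$. $\square$

**Remark 3.** Squaring $E$ is the familiar argument that a function tends to zero when it and its derivative are square-integrable (Desoer and Vidyasagar (1975); see Farkas and Wegner (2016)). This proof needs $\varphi_{ip}$ and $\bar\delta_{ip}$ only to be bounded on bounded sets. The original conclusions of Theorem 2 thus hold without their continuity.

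## 6. An Example with an Unbounded Leader

Khalili et al. (2015) explicitly bound only the leader's velocity. However, their two conclusions on an infinite horizon, bounded $x_i$ and $x_i-x^r\to0$, force $x^r$ to be bounded. Their proof also asserts that the relative velocities are bounded, a case covered by Theorem 3. We now show that without such a condition even consensus can fail.

Take one follower and $n=2$, with subscripts now denoting components. Let $x^r=(0,t)$ and $\eta=\bar\eta=(0,1)$. Set the edge weight, the learning rates, $\kappa_p$, $\varphi$ and $\bar\delta$ equal to $1$. Let $f=0$, $\theta=(-1/2,0)$, $\bar\theta_p=-3/4$ and $\phi_2=0$. Assumptions 1–3 hold. The second component has the solution $x_2=t$, with zero input, zero estimates and $\sigma_2=0$.

Put $\varepsilon=1/100$. Choose a smooth function $y$ on $\mathbb R$ with $0<y\le\varepsilon$ and $\int_{\mathbb R}y\le\varepsilon$ that does not tend to zero as $t\to\infty$. A small Gaussian plus increasingly narrow bumps of height $\varepsilon/2$ will do. Define

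$$
Y=\int_0^ty,\qquad q=\dot y+y+1+2Y,\qquad z=\Big(\frac1{16}-2\int_0^tyq\Big)^{1/2}.
$$

Termwise integration gives $\big|2\int_0^tyq\big|\le2\varepsilon+5\varepsilon^2$. Hence $z$ is smooth and $0.2<z<0.3$. In the first component, set

$$
x_1=y,\qquad \hat\vartheta_1=\hat\alpha_1=Y,\qquad \hat\theta_1=z-\tfrac12,\qquad u_1=-q/z .
$$

Then $s_1=y$, $\sigma_1=1$ and $\dot z=yu_1$. So (8) holds, with the projection inactive. Define the smooth nonlinearity $\phi_1(x)=\Phi(x_2)$ by

$$
\Phi=-(1+\hat\theta_1)u_1-y-1-2Y .
$$

This makes (7) hold. The plant equation (3) holds as well, because

$$
\Phi+(1+\theta_1)u_1=-zu_1-y-1-2Y=\dot y .
$$

We have thus constructed a closed-loop solution whose tracking error $e_1=y$ does not tend to zero.

Deleting the terms $2Y$ gives a counterexample for (12). For (11), delete them and take $\phi=0$, no actuator fault, $g_1(x)=-q(x_2)/z(x_2)$, $g_2=0$, $\vartheta_1=-1/2$ and $\hat\vartheta_1=z-1/2$.

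## 7. Conclusion

For a bounded leader and under Assumptions 1–3, consensus before fault isolation follows from the boundedness of the adaptive bounding gain and the two identities (1). The same observation gives an integrable tracking error and convergent estimates. Symmetry of the weights enters only through (1). Finding an equally short argument for directed networks is a natural next question.
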